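\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,a4wide}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{condition}{Condition}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dL}{d_{\mathrm L}}

\begin{document}

\title{A Critical Dimension for Starting Values in Non-invertible Heteroscedastic Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When the stability coefficient $\lambda$ of a stationary EGARCH or VGARCH model is positive, the volatility recursion started from a single value is inconsistent \citep{S11}. We run the recursion from a distribution of starting values, weight the paths by their likelihoods, and determine how large this distribution must be. There is a critical Hausdorff dimension $d_*=I/\lambda$, strictly between $0$ and $1$, where $I$ is the loss in logarithmic score per period caused by not observing the volatility. Below $d_*$ the cumulative loss against the optimal forecast diverges. Above $d_*$ it stays bounded and the recursion converges to the optimal filter, with positive probability in general and almost surely under a translation condition. For a sample of size $n$, about $e^{nI}$ starting values are necessary and sufficient. The same constant measures what is lost permanently. Given all past \emph{and future} returns, the law of the volatility is singular and non-atomic, with exact dimension $1-d_*$. Thus, unlike a non-invertible moving average, these models cannot be inverted even with hindsight.
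\end{abstract}

\textit{JEL Classification:} C11, C22, C58.

\section{Introduction}

A conditional heteroscedastic model of first order has the form
\begin{equation}\label{model}
y_t=\sigma_t\varepsilon_t,\qquad \sigma^2_{t+1}=H(\theta,y_t,\sigma_t^2),\qquad t\in\mathbb Z,
\end{equation}
where $\{\varepsilon_t\}$ are i.i.d.\ and only the returns $\{y_t\}$ are observed. To compute the volatility, one guesses $\sigma_0^2$ and iterates the second equation. The model is \emph{invertible} if, at the true parameter, the error of this procedure tends to zero in probability for every guess. Likelihood inference for such models has been built on this property, see \citet{SM06}, \citet{W13} and \citet{B18}.

\citet{S11} showed that invertibility can fail in the stationary EGARCH model of \citet{N91} and the VGARCH model of \citet{EN93}. If the Lyapunov exponent $\lambda$ of the recursion along the true volatility is positive, the error has a non-degenerate limit law. That theorem concerns one algorithm, and it leads to two questions about the model itself.

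The first is whether the recursion can be repaired. One starting value is too few, but we may use many and let the data weight them. How many are needed?

The second is whether the returns contain the volatility at all. Sorokin asked this for past returns, which is invertibility in the sense of \citet{T90}. Linear models suggest that at least the past and the future together should suffice. If $y_t=\varepsilon_t+b\varepsilon_{t-1}$ with $|b|>1$, the unstable recursion can be solved backwards in time, and $\varepsilon_{t-1}=\sum_{k\ge0}(-1)^kb^{-k-1}y_{t+k}$.

We answer both questions with one number $d_*\in(0,1)$. The threshold for the Hausdorff dimension of a starting distribution is $d_*$. The conditional law of the volatility given the entire two-sided sequence of returns has dimension $1-d_*$. The two facts are linked: a starting distribution has to meet the random fractal set of values which are compatible with the data.

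The threshold contrasts with the usual theory of filter stability. For a hidden Markov model with an aperiodic positive Harris signal and positive observation densities, every initial distribution is forgotten \citep{vH09}. In (\ref{model}) the state moves deterministically once the returns are given, so that theory does not apply. Another approach, described in \citet{vH08}, derives stability from the theorem of \citet{BD62}, \emph{assuming} absolute continuity between laws of the observations. We use that argument in Lemma \ref{lem_success}. Our task is to decide when the assumption holds.

Several other ideas are borrowed. Lemmas \ref{lem_ac} and \ref{lem_entropy} adapt the absolute continuity and entropy formula of \citet{LY88}, with the folding entropy of \citet{R96}. The relation between dimension, entropy and exponent is familiar from interval maps \citep{L81}. The analogue of our threshold for products of independent weights is due to \citet{K85}, and our energy estimate follows the method of \citet{M84} for intersections of fractals. Here the weights are dependent, and the first two returns supply the randomness which that method needs. This is why the result holds for every starting distribution rather than for a generic one. Finally, \citet{La99} proved that a deterministic hyperbolic orbit cannot be recovered from observations with Gaussian noise. To our knowledge, neither the threshold nor the dimension formula below was known.

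Section \ref{sec_prelim} gives the definitions, Section \ref{sec_main} the results, and Section \ref{sec_proofs} the proofs.

\section{Preliminaries}\label{sec_prelim}

\subsection{Models and the Stability Coefficient}

The parameter is fixed at its true value. Let $g$ be the density of $\varepsilon_0$, and put
$$
z_t=\log\sigma_t^2,\qquad f(x,y)=\log H(\theta,y,e^x),\qquad p(x,y)=e^{-x/2}g(ye^{-x/2}).
$$
Then $y_t$ has conditional density $p(z_t,\cdot)$, and $z_{t+1}=f(z_t,y_t)$. Primes on functions denote derivatives in $x$. The symbols $P$ and $E$ refer to the stationary solution, and $\pi$ is the law of $z_0$.

\begin{definition}
EGARCH is the model
$$
z_{t+1}=\alpha+\beta z_t+\xi_t,\qquad \xi_t=\gamma|\varepsilon_t|+\delta\varepsilon_t,\qquad 0<\beta<1,\quad \gamma>|\delta|.
$$
VGARCH is the model
$$
\sigma^2_{t+1}=\alpha+\beta\sigma^2_t+\xi_t,\qquad \xi_t=\gamma(\varepsilon_t-\delta)^2,\qquad 0<\beta<1,\quad \alpha,\gamma>0.
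$$
\end{definition}

The stability coefficient of \citet{S11}, denoted there by $\lambda^y$, is
$$
\lambda=E\log|f'(z_0,y_0)|.
$$
It equals $E\log|b_0|$, where
\begin{equation}\label{bt}
b_t=\beta-\xi_t/2\quad\mbox{(EGARCH)},\qquad b_t=\beta-\gamma\varepsilon_t(\varepsilon_t-\delta)/\sigma_t^2\quad\mbox{(VGARCH)}.
\end{equation}
That paper gives examples with $\lambda>0$ for both models. In EGARCH it suffices to take $\gamma$ large.

\subsection{Starting Distributions}

The recursion started from $x$, and its likelihood, are
$$
F_0(x)=x,\qquad F_{n+1}(x)=f(F_n(x),y_n),\qquad L_n(x)=\prod_{t=0}^{n-1}p(F_t(x),y_t).
$$
For a Borel probability measure $\nu$ on $\R$ define
$$
Z_n^\nu=\int L_n\,d\nu,\qquad \hat\nu_n(B)=\frac1{Z_n^\nu}\int\one\{F_n(x)\in B\}L_n(x)\,\nu(dx).
$$
The measure $\hat\nu_n$ is the Bayes estimate of $z_n$ under the prior $\nu$. For a point mass it is the usual recursion. The benchmark is the optimal filter, with its predictive density:
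$$
\Pi_t=P(z_t\in\cdot\mid y_s,\ s<t),\qquad \bar p_t=\int p(x,y_t)\,\Pi_t(dx).
$$
The cumulative loss in logarithmic score caused by using $\nu$ is
$$
R_n(\nu)=\sum_{t=0}^{n-1}\log\frac{\bar p_t}{\int p(x,y_t)\,\hat\nu_t(dx)}.
$$

\begin{definition}
Let $\dL$ be the L\'evy distance. We say that $\nu$ \emph{succeeds} on the event
$$
\Bigl\{\sup_nR_n(\nu)<\infty\ \mbox{ and }\ \dL(\hat\nu_n,\Pi_n)\to0\Bigr\}.
$$
\end{definition}

\begin{definition}
The \emph{information rate} and the \emph{critical dimension} are
$$
I=E\log\frac{p(z_0,y_0)}{\bar p_0},\qquad d_*=\frac I\lambda.
$$
\end{definition}
Thus $I$ is the advantage per period of a forecaster who observes the volatility over the best forecaster who observes only returns.

Write $B(x,r)=[x-r,x+r]$. The dimension $\dim\nu$ is the infimum of the Hausdorff dimensions of Borel sets of full $\nu$-measure. By \citet[Chapter 10]{F97},
\begin{equation}\label{dimension}
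\dim\nu=\mathop{\mathrm{ess\,sup}}_{x\sim\nu}\ \liminf_{r\to0}\frac{\log\nu(B(x,r))}{\log r}.
\end{equation}

\section{Main Results}\label{sec_main}

The first condition is the regularity condition of \citet{S11}, supplemented by a bound on the variation of $\log g$. Gaussian, Student and generalized error densities with unit variance satisfy it.

\begin{condition}\label{c1}
$E\varepsilon_0=0$, $E\varepsilon_0^2=1$, the density $g$ is continuous and positive, and $(1+|x|)g(x)$ is bounded. For some $C$,
$$
|\log g(e^ux)-\log g(x)|\le C|u|(1+|x|)^C,\qquad x\in\R,\quad|u|\le1.
$$
\end{condition}

The other two conditions describe the class of models. \emph{EGARCH and VGARCH satisfy them whenever Condition \ref{c1} holds}, see Lemma \ref{lem_models}.

\begin{condition}\label{c2}
(a) There is a stationary solution in which $z_t$ is a fixed measurable function of $\varepsilon_{t-1},\varepsilon_{t-2},\ldots$, and $E|z_0|<\infty$. The law $\pi$ is equivalent to Lebesgue measure on an open interval $O$. From any initial point, the law of the chain $z_n$ converges to $\pi$ in total variation.

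(b) The function $f$ is $C^2$ on $\R\times(\R\setminus\{0\})$, and $f'(\cdot,y)$ has finitely many zeros for $y\ne0$. The variables $\log|f'(z_0,y_0)|$ and $\log^+\sup_{|u|\le1}|f''(z_0+u,y_0)|$ are integrable.
\end{condition}

\begin{condition}\label{c3}
For every $x\in\R$:

(a) the map $(y_0,y_1)\mapsto(F_2(x),F_2'(x))$ has a non-zero Jacobian almost everywhere;

(b) there is a $C^1$ function $Y_x:\R\to\R\setminus\{0\}$ with non-vanishing derivative such that $f(x,Y_x(u))=f(u,Y_x(u))$ for all $u$.
\end{condition}

Part (b) says that a suitable return merges two given volatility values. It is used only to prove $d_*<1$.

\subsection{The Critical Dimension}

\begin{theorem}[Threshold for starting distributions]\label{t1}
Assume Conditions \ref{c1}--\ref{c3} and $\lambda>0$. Then $0<d_*<1$, and the following holds for every starting distribution $\nu$.

i) If $\dim\nu<d_*$, then $R_n(\nu)\to\infty$ a.s., so $\nu$ succeeds with probability zero.

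ii) If $\dim\nu>d_*$ and $\nu(O)=1$, then $\nu$ succeeds with positive probability.

iii) If $\dim\nu>d_*$ and $\nu(\cdot-a)\ll\nu$ for a dense set of $a\in\R$, then $\nu$ succeeds with probability one.
\end{theorem}

Part iii) covers every positive density, but a density is not needed. Let the integer part of the starting value take every integer with positive probability. Let its binary digits be i.i.d., independent of the integer part, and equal to $1$ with probability $r\in(0,1)$. This distribution satisfies the translation condition for all dyadic rationals $a$, and its dimension is $-r\log_2r-(1-r)\log_2(1-r)$. The probability of success jumps from $0$ to $1$ as this number crosses $d_*$.

\begin{theorem}[Volatility given past and future]\label{t2}
Assume Conditions \ref{c1}--\ref{c3} and $\lambda>0$. Let $\mu=P(z_0\in\cdot\mid y_t,\ t\in\mathbb Z)$. Almost surely,
$$
\lim_{r\to0}\frac{\log\mu(B(x,r))}{\log r}=1-d_*\in(0,1)\qquad\mbox{for $\mu$-almost every }x.
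$$
In particular, $\mu$ has no atoms and is singular with respect to Lebesgue measure.
\end{theorem}

So no estimator of the volatility is consistent, even if it knows the parameter and all future returns. \citet{S11} proves that EGARCH is invertible when $\lambda<0$. Hence, for EGARCH with $\lambda\ne0$, three properties are equivalent: invertibility, measurability of $\sigma_0$ with respect to past returns, and measurability with respect to all returns.

\subsection{Small Sets of Starting Values}

A computation can use only finitely many starting values. The next theorem gives the exact exponential rate at which their number must grow.

\begin{theorem}[Number of starting values]\label{t3}
Assume Conditions \ref{c1}--\ref{c3} and $\lambda>0$.

i) Let $c<I$, and let $\nu^{(n)}$ be any non-random distributions supported on at most $e^{nc}$ points. Then $\liminf n^{-1}R_n(\nu^{(n)})>0$ a.s.

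ii) Let $c>I$, and let $\nu^{(n)}$ be the empirical distribution of at least $e^{nc}$ i.i.d.\ draws from a fixed positive density, made independently of the data. Then $R_n(\nu^{(n)})$ is bounded in probability, and $\dL(\hat\nu^{(n)}_n,\Pi_n)\to0$ in probability.
\end{theorem}

For a fixed distribution with a small support, part i) of Theorem \ref{t1} can be strengthened. The inconsistency found by Sorokin for one point persists up to the critical dimension.

\begin{theorem}[Inconsistency below the threshold]\label{t4}
Consider EGARCH or VGARCH under Condition \ref{c1}, with $\lambda>0$. Let $\nu$ have compact support of upper box dimension less than $d_*$. Then $\liminf n^{-1}R_n(\nu)>0$ a.s. If the innovations are Gaussian, then also $\limsup\dL(\hat\nu_n,\Pi_n)>0$ a.s.
\end{theorem}

For EGARCH, Lemma \ref{lem_entropy} gives the explicit bounds $\lambda-\log2\le I<\lambda$. In particular, $d_*\to1$ as $\gamma\to\infty$. We do not treat the boundary case $\dim\nu=d_*$, and we do not know whether the probability in Theorem \ref{t1} ii) can be less than one.

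\section{Proofs}\label{sec_proofs}

We first study the optimal filter and then prove Theorem \ref{t2}. Its dimension estimate is the main input for Theorem \ref{t1}. Conditions \ref{c1}--\ref{c3} and $\lambda>0$ are assumed, except in Lemma \ref{lem_models}, where Conditions \ref{c2} and \ref{c3} are verified.

\subsection{Likelihood ratios and distortion}

Let $P_\nu$ be the law of $(z_t,y_t)_{t\ge0}$ when $z_0$ has law $\nu$ and is independent of $(\varepsilon_t)_{t\ge0}$. Let $Q_\nu$ be the corresponding law of $(y_t)_{t\ge0}$. We write $P_x,Q_x$ for point masses, $Q=Q_\pi$, and $T$ for the time shift. Under $Q_\nu$ the first $n$ returns have the positive density $Z_n^\nu$. Under $P$, conditionally on $(y_t)_{t<0}$, the process $(z_t,y_t)_{t\ge0}$ has law $P_{\Pi_0}$. Hence
$$
\bar Z_n:=\prod_{t=0}^{n-1}\bar p_t=Z_n^{\Pi_0},\qquad R_n(\nu)=\log(\bar Z_n/Z_n^\nu).
$$
The letter $\rho$ denotes the standard Cauchy law and also its density.

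We use the following classical fact \citep[Section 4.3.3]{D19}. Suppose that $d\mathsf P=D_n\,d\mathsf P'$ on each member of an increasing sequence of $\sigma$-fields. Then $D_n$ converges in $[0,\infty]$ to some $D$ almost surely under both probability measures, and on the generated $\sigma$-field
\begin{equation}\label{lebesgue}
\mathsf P(\Gamma)=\int_\Gamma D\,d\mathsf P'+\mathsf P(\Gamma\cap\{D=\infty\}).
\end{equation}
In particular,
\begin{equation}\label{ratio}
\nu'\ll\nu\quad\Longrightarrow\quad\lim_n Z_n^\nu/Z_n^{\nu'}\in(0,\infty)\quad Q_{\nu'}\mbox{-a.s.}
\end{equation}

Put $a_t=|f'(z_t,y_t)|$ and $A_n=a_0\cdots a_{n-1}=|F_n'(z_0)|$. Condition \ref{c3}(a) implies that, for every $x$, $F_2'(x)\ne0$ for almost all $(y_0,y_1)$. So all $a_t$ are positive a.s.\ under every $P_\nu$. Define
$$
K_t=C_0(1+|\varepsilon_t|)^{C_0}+2a_t^{-1}\sup_{|u|\le1}|f''(z_t+u,y_t)|.
$$
Then $E\log K_0<\infty$. If $C_0\ge1$ is large enough, Condition \ref{c1} and the mean value theorem give
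\begin{equation}\label{onestep}
\left|\log\frac{f'(x,y_t)}{f'(z_t,y_t)}\right|+\left|\log\frac{p(x,y_t)}{p(z_t,y_t)}\right|\le K_t|x-z_t|\qquad\mbox{if }|x-z_t|\le1/K_t.
\end{equation}
For $n\ge1$ put
$$
r_n=\Bigl(4\sum_{t=0}^{n-1}K_tA_t\Bigr)^{-1}\le\frac14,\qquad J_n=(z_0-r_n,z_0+r_n),
$$
with $r_n=0$ if $A_n=0$. These are functions of $z_0,y_0,\ldots,y_{n-1}$. We write $J_n(x)$ for the interval obtained with the same returns and $z_0=x$.

\begin{lemma}\label{lem_dist}
For $x\in J_n$, both $F_n'(x)/F_n'(z_0)$ and $L_n(x)/L_n(z_0)$ lie in $[1/2,2]$. Moreover, with $h_0=-E\log p(z_0,y_0)$, almost surely under every $P_\nu$,
\begin{equation}\label{limits}
A_n=e^{n\lambda+o(n)},\quad r_n=e^{-n\lambda+o(n)},\quad L_n(z_0)=e^{-nh_0+o(n)},\quad z_n=o(n).
\end{equation}
\end{lemma}
\textbf{Proof.} Suppose that the bounds on the ratios hold on $J_n$ at all times $s\le t$, where $t<n$. Then $|F_s(x)-z_s|\le2A_sr_n\le1/K_s$ for $s\le t$. By (\ref{onestep}), the logarithms of both ratios at time $t+1$ are at most $2r_n\sum_{s\le t}K_sA_s\le1/2$ in absolute value. Induction gives the first claim.

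Put $w(x)=|x|g(x)$, so that $p(z_t,y_t)=w(\varepsilon_t)/|y_t|$. The function $w$ is bounded, and
\begin{equation}\label{wmoment}
Ew(\varepsilon_0)^{-1/2}=\int g(x)^{1/2}|x|^{-1/2}dx<\infty,
\end{equation}
by boundedness of $g$ on $[-1,1]$ and the Cauchy--Schwarz inequality outside it. Since $\log|y_0|$ is integrable, so is $\log p(z_0,y_0)$.

By the ergodic theorem, the statements about $A_n$, $L_n$ and $z_n$, together with $\log K_n=o(n)$, hold $P$-a.s. They imply the statement about $r_n$. To pass to $P_\nu$, note that an event $\Gamma$ with $P(\Gamma)=1$ satisfies
\begin{equation}\label{transfer}
P_\nu(T^{-k}\Gamma)=\int P_u(\Gamma)\,P_\nu(z_k\in du)\to1
\end{equation}
by Condition \ref{c2}(a). Our event coincides $P_\nu$-a.s.\ with each of its shifts, so it has $P_\nu$-probability one. $\Box$

\subsection{The optimal filter}

\begin{lemma}\label{lem_ac}
Almost surely $\Pi_0$ has a density, and $\Pi_0\ll\pi$.
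\end{lemma}
\textbf{Proof.} Fix $b,\eta>0$. Let $S\subset\R$ depend measurably on $y_0,\ldots,y_{n-1}$ and have Lebesgue measure $|S|\le\eta$. Fix these returns, and consider a value of $z_0$ for which $A_nr_n\ge b$. By Lemma \ref{lem_dist},
$$
|J_n\cap F_n^{-1}S|\le2\eta/A_n\le\eta|J_n|/b,
$$
and $L_n\rho$ varies on $J_n$ by a factor of at most $8$. Therefore
$$
\int_{J_n\cap F_n^{-1}S}L_n\,d\rho\le\frac{8\eta}b\int_{J_n}L_n\,d\rho.
$$
Any compact set of such values is covered by finitely many of these intervals, with no point in more than two of them. Summing over the cover, using inner regularity, and integrating over the returns, we get
$$
P_\rho(A_nr_n\ge b,\ z_n\in S)\le16\eta/b.
$$
Under $P$ we have $(A_nr_n)^{-1}\le W_n:=4\sum_{k\ge1}K_{n-k}/(a_{n-k}\cdots a_{n-1})$. The sequence $W_n$ is stationary, and it is finite because $\lambda>0$. Thus for every $M$,
\begin{equation}\label{smallsets}
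P(z_n\in S)\le P(W_0>1/b)+\pi(d\pi/d\rho>M)+16M\eta/b.
\end{equation}

By Condition \ref{c2}(b), $F_n$ maps absolutely continuous measures to absolutely continuous measures. So the law of $z_n$ given $y_0,\ldots,y_{n-1}$ has a density $q^{(n)}$. Taking $S=\{q^{(n)}>1/\eta\}$ in (\ref{smallsets}) shows that $q^{(n)}(z_n)$ is bounded in probability.

Now apply (\ref{lebesgue}) to the law of $(z_0,(y_t)_{t<0})$ and to the product of $\rho$ with the law of $(y_t)_{t<0}$, along the $\sigma$-fields $\sigma(z_0,y_{-n},\ldots,y_{-1})$. By stationarity, $D_n$ is distributed as $q^{(n)}(z_n)/\rho(z_n)$. Its limit is therefore finite $P$-a.s., and $\Pi_0\ll\rho$ a.s. Finally, $\Pi_0(O)=1$ a.s. $\Box$

\begin{lemma}\label{lem_entropy}
We have $0<I<\lambda$, and in EGARCH $I\ge\lambda-\log2$. Moreover,
\begin{equation}\label{growth}
\bar Z_n=e^{-n(h_0+I)+o(n)}\quad P\mbox{-a.s.},\qquad Z_n^\rho=e^{-n(h_0+I)+o(n)}\quad P_\rho\mbox{-a.s.}
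\end{equation}
\end{lemma}
\textbf{Proof.} Let $q_t$ be a stationary version of the density of $\Pi_t$. By Bayes' formula and a change of variables, for almost every $u$,
\begin{equation}\label{bayes}
q_{t+1}(u)=\frac1{\bar p_t}\sum_{x:\,f(x,y_t)=u}\frac{q_t(x)p(x,y_t)}{|f'(x,y_t)|}.
\end{equation}
The exceptional null set, which includes the critical values, is determined by $(y_s)_{s\le t}$. By Lemma \ref{lem_ac}, (\ref{bayes}) holds a.s.\ at $u=z_{t+1}$. Let $\omega_t\in(0,1]$ be the share of the term $x=z_t$ in this sum. Then
$$
\log\frac{p(z_t,y_t)}{\bar p_t}+\log\frac1{\omega_t}=\log a_t+\log q_{t+1}(z_{t+1})-\log q_t(z_t).
$$
The first term has an integrable negative part, because $E[\bar p_0/p(z_0,y_0)]=1$. The second is non-negative. Average over $t<n$. The telescoping part tends to zero in probability by stationarity, so the ergodic theorem gives
\begin{equation}\label{identity}
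I+E\log(1/\omega_0)=\lambda.
\end{equation}

The number $I$ is the mean Kullback--Leibler divergence of $p(z_0,\cdot)$ from the predictive density. If it vanished, $e^{z_0}$ would be the variance of the predictive density. Then $\Pi_0$ would be a point mass, contrary to Lemma \ref{lem_ac}. Hence $I>0$.

Next, fix $z_0$ and the past returns. By Condition \ref{c3}(b), the set $Y_{z_0}(\{u\ne z_0:q_0(u)>0\})$ has positive Lebesgue measure. So $y_0$ falls in it with positive conditional probability. When it does, the sum (\ref{bayes}) at $z_1$ has a second positive term. Thus $P(\omega_0<1)>0$, and $I<\lambda$.

The shares in (\ref{bayes}) are the conditional probabilities of the possible values of $z_0$ given $z_1$ and $(y_t)_{t\le0}$. In EGARCH, $f(\cdot,y)$ is strictly convex for $y\ne0$, so there are at most two such values. The entropy in (\ref{identity}) is then at most $\log2$.

The first part of (\ref{growth}) is the ergodic theorem. By (\ref{ratio}) with $\nu'=\Pi_0$, the second part holds $P$-a.s. Under $P_\rho$, given the first $k$ returns, the remaining ones have law $Q_{\hat\rho_k}$, and $\hat\rho_k\ll\rho$. By (\ref{ratio}) again, $(Z^\rho_{n-k}\circ T^k)/Z_n^\rho$ has a positive finite limit $P_\rho$-a.s. The event in the second part of (\ref{growth}) therefore coincides $P_\rho$-a.s.\ with its shifts, and (\ref{transfer}) applies. $\Box$

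\begin{lemma}\label{lem_success}
Let $D$ be the density of the absolutely continuous part of $Q_\nu$ with respect to $Q$. Almost surely, $R_n(\nu)\to\infty$ on $\{D=0\}$, and $\nu$ succeeds on $\{D>0\}$.
\end{lemma}
\textbf{Proof.} Write $e^{-R_n(\nu)}=(Z_n^\nu/Z_n^\pi)(Z_n^\pi/\bar Z_n)$. The first factor tends to $D$. The second has a positive finite limit by (\ref{ratio}) and Lemma \ref{lem_ac}. This proves the claims about $R_n$.

The theorem of \citet{BD62} states that if $Q'\ll Q''$, then the total variation distance between their conditional laws of the future, given the first $n$ coordinates, tends to zero $Q'$-a.s. Given the past returns, apply it to $Q'=Q_{\Pi_0}$ and $Q''=(Q_{\Pi_0}+Q_\nu)/2$. The conditional law under $Q''$ is a mixture which gives weight $1/(1+e^{R_n(\nu)})$ to the conditional law under $Q_\nu$. On $\{D>0\}$ this weight stays away from zero. So the predictive laws of $\log y_n^2$ merge there:
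$$
\|\hat\nu_n*\chi-\Pi_n*\chi\|_{TV}\to0,
$$
where $\chi$ is the law of $\log\varepsilon_0^2$. Lemma \ref{lem_deconv} completes the proof. $\Box$

\subsection{Proof of Theorem \ref{t2}}

We first work under $P_\rho$. Write $Z_n=Z_n^\rho$, and put
$$
\ell_n=L_n/Z_n,\qquad\mu_n(dx)=\ell_n(x)\rho(dx),\qquad\mu_\infty=P_\rho(z_0\in\cdot\mid y_t,\ t\ge0).
$$
By martingale convergence, $\mu_n\to\mu_\infty$ weakly a.s. By (\ref{limits}) and (\ref{growth}),
\begin{equation}\label{height}
\ell_n(z_0)=e^{nI+o(n)}\qquad P_\rho\mbox{-a.s.}
\end{equation}

\textbf{Step 1.} We bound $\mu_\infty(J_n)$ from above. For $m>n$ we have $L_m(x)=L_n(x)\,(L_{m-n}\circ T^n)(F_n(x))$. Substitute $u=F_n(x)$, and use Lemma \ref{lem_dist} and $\rho\le1$. This gives
$$
\mu_m(J_n)\le\frac{4\,\ell_n(z_0)}{A_n\inf_{F_n(J_n)}\rho}\,N_{n,m},\qquad N_{n,m}=\frac{Z_n\,(Z_{m-n}\circ T^n)}{Z_m}.
$$
As $m\ge n$ varies, $N_{n,m}$ is a likelihood ratio martingale with mean one. By the maximal inequality and the Borel--Cantelli lemma, $\sup_mN_{n,m}\le n^2$ for all large $n$. Also $F_n(J_n)\subset B(z_n,2A_nr_n)$, so by (\ref{limits}) the infimum of the Cauchy density is $e^{o(n)}$. Since $J_n$ is open,
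$$
\mu_\infty(J_n)\le\liminf_m\mu_m(J_n)\le e^{-n(\lambda-I)+o(n)}.
$$
As $r_n=e^{-n\lambda+o(n)}$, the lower local dimension of $\mu_\infty$ at $z_0$ is at least $1-d_*$.

\textbf{Step 2.} Fix $\eta>0$. Partition $\R$ into intervals of length $e^{-n(\lambda+\eta)}$, and let $G_n$ be the one containing $z_0$. For large $n$ it lies in $J_n$. Lemma \ref{lem_dist} and (\ref{height}) give $\mu_n(G_n)\ge e^{-n(\lambda+\eta-I)+o(n)}$. Summing over the intervals $G$ of the partition,
$$
P_\rho\bigl(\mu_\infty(G_n)\le n^{-2}\mu_n(G_n)\bigr)=E_\rho\sum_G\mu_\infty(G)\one\{\mu_\infty(G)\le n^{-2}\mu_n(G)\}\le n^{-2}.
$$
So $\mu_\infty(G_n)$ a.s.\ obeys the same lower bound. The upper local dimension at $z_0$ is thus at most $1-I/(\lambda+\eta)$. Letting $\eta\to0$ and conditioning on the returns, we obtain
\begin{equation}\label{exactdim}
Q_\rho\mbox{-a.s., $\mu_\infty$ has local dimension $1-d_*$ at $\mu_\infty$-almost every point.}
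\end{equation}

\textbf{Step 3.} Since $Q\ll Q_\rho$, (\ref{exactdim}) also holds $P$-a.s. The law $P_{\Pi_0}$ has density $(q_0/\rho)(z_0)$ with respect to $P_\rho$. Hence $\mu$ is the normalization of $(q_0/\rho)\mu_\infty$. By the differentiation theorem for measures, $\mu(B(x,r))/\mu_\infty(B(x,r))$ has a positive finite limit at $\mu$-almost every $x$. So $\mu$ has the same local dimension. It lies in $(0,1)$ by Lemma \ref{lem_entropy}. $\Box$

\subsection{Proof of Theorem \ref{t1}}

The inequalities $0<d_*<1$ are in Lemma \ref{lem_entropy}. By Lemma \ref{lem_success}, it remains to show that $Q_\nu\perp Q$ in case i), that $Q_\nu$ and $Q$ are not mutually singular in case ii), and that $Q\ll Q_\nu$ in case iii).

\textbf{Proof of i).} Choose $s$ with $\dim\nu<s<d_*$. By (\ref{dimension}), $P_\nu$-a.s.\ there are arbitrarily small $r$ with $\nu(B(z_0,r))\ge r^s$. For such an $r$ take $n$ with $r_{n+1}\le r<r_n$. Lemma \ref{lem_dist} gives $Z_n^\nu\ge\frac12L_n(z_0)r_{n+1}^s$. Hence
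$$
\limsup n^{-1}\log Z_n^\nu\ge-h_0-s\lambda>-h_0-I\qquad Q_\nu\mbox{-a.s.}
$$
Under $P$ the ratio $Z_n^\nu/\bar Z_n$ has a finite limit. By (\ref{growth}), the same upper limit is then at most $-h_0-I$. Thus $Q_\nu\perp Q$. $\Box$

The other two cases rest on the following estimate.

\begin{lemma}\label{lem_key}
Let $d_*<s\le1$ and $B_0,\eta>0$. Let $\mathcal K$ be a compact subset of an open interval $O'$. There is a constant $C$ with the following property. If $\nu$ is a probability measure on $\mathcal K$ and
\begin{equation}\label{frostman}
\nu(B(x,r))\le B_0r^s\qquad\mbox{for all }x\in\R,\ r>0,
\end{equation}
then for every event $\Gamma$ determined by $(y_t)_{t\ge0}$,
$$
Q_\nu(\Gamma)\le\eta+C\,P_\rho(z_0\in O',\ \Gamma)^{1/2}.
$$
\end{lemma}
\textbf{Proof.} By the monotone class theorem it suffices to consider $\Gamma$ depending on $y_0,\ldots,y_{m+1}$, provided that the constants do not depend on $m$.

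\textbf{Step 1.} We remove a small part of $\mu_m$ so that the remainder has a bounded potential. Fix $\tau$ with $1-s<\tau<1-d_*$. Let $\mu_\infty^M$ be the restriction of $\mu_\infty$ to
$$
\{u:\mu_\infty(B(u,r))\le Mr^\tau\mbox{ for all }r>0\}.
$$
By (\ref{exactdim}), $\Delta_M:=1-E_\rho\,\mu_\infty^M(\R)\to0$ as $M\to\infty$. Put $\mu_m^M=E_\rho[\mu_\infty^M\mid y_0,\ldots,y_{m-1}]$. This measure is dominated by $\mu_m$, so it has a $\rho$-density $\ell_m^M\le\ell_m$, and
\begin{equation}\label{removed}
E_\rho\int(\ell_m-\ell_m^M)\,d\rho=\Delta_M.
\end{equation}
Every interval of radius $r$ has $\mu_\infty^M$-mass at most $M(2r)^\tau$, and averaging preserves this bound. Since $\tau>1-s$, summation over dyadic distances gives
\begin{equation}\label{potential}
\sup_u\int|u-u'|^{s-1}\mu_m^M(du')\le C_M,
\end{equation}
where $C_M$ is non-random and does not depend on $m$.

\textbf{Step 2.} We use $v=(y_0,y_1)$ to move $\nu$ into general position. Write $F(x,v)=F_2(x)$. Call $(x_*,v_*)$ regular if both coordinates of $v_*$, the derivative $F'(x_*,v_*)$, and the Jacobian in Condition \ref{c3}(a) are non-zero.

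Let $(x_*,v_*)$ be regular, with $x_*\in O'$. There are bounded open intervals $U\ni x_*$, $U'$ and $J$, with $U\subset U'\subset O'$, and an open disc $V\ni v_*$, with three properties:

1) $|F'|$ and $L_2$ are bounded away from $0$ and $\infty$ on $U'\times V$.

2) $F(U,v)\subset J\subset F(U',v)$ for all $v\in V$.

3) For all $x,x'\in U$, the map
$$
\Phi_{x,x'}(v)=\Bigl(F(x,v),\ \int_0^1F'(x+t(x'-x),v)\,dt\Bigr)
$$
is injective on $V$, and its Jacobian is bounded away from zero uniformly in $x,x',v$.

Indeed, first choose a small $U'$. Then choose $J\ni F(x_*,v_*)$ with closure inside $F(U',v_*)$, and finally shrink $U$ and $V$. Property 3 holds because $V$ is convex and $D_v\Phi_{x,x'}$ is uniformly close to the invertible matrix $D_v\Phi_{x_*,x_*}(v_*)$. We call $U\times V$ a chart. In Steps 2 and 3, constants $C$ depend only on the chart, $s$ and $B_0$.

Let $\psi\ge0$ be measurable. The second coordinate of $\Phi_{x,x}$ is bounded, so a change of variables gives
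\begin{equation}\label{first}
\int_V\psi(F(x,v))\,dv\le C\int_J\psi\,d\rho,\qquad x\in U.
\end{equation}
For $x\ne x'$ in $U$, the map $v\mapsto(u,u')=(F(x,v),F(x',v))$ is injective, and its Jacobian is $x'-x$ times that of $\Phi_{x,x'}$. By property 1, $|u-u'|$ is comparable to $|x-x'|$. Therefore
$$
\int_V\psi(F(x,v))\psi(F(x',v))\,dv\le C\iint_{J^2}\psi(u)\psi(u')\frac{\one\{|x-x'|\le C|u-u'|\}}{|u-u'|}\,du\,du'.
$$
Integrate with respect to $\nu(dx)\nu(dx')$. The diagonal is a null set, and (\ref{frostman}) yields
\begin{equation}\label{second}
\int_V\Bigl(\int_U\psi(F(x,v))\,\nu(dx)\Bigr)^2dv\le C\iint_{J^2}|u-u'|^{s-1}\psi(u)\psi(u')\,\rho(du)\rho(du').
\end{equation}

\textbf{Step 3.} Now evaluate $\ell_m$, $\ell_m^M$ and $\mu_m$ at the returns $(y_2,\ldots,y_{m+1})$. Let $\mathbb E$ denote integration over these returns against the density $Z_m^\rho$. Factorization of the likelihood, with properties 1 and 2, gives
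\begin{align}
P_\nu(z_0\in U,\ v\in V,\ \Gamma)&\le C\,\mathbb E\int_V\one_\Gamma\int_U\ell_m(F(x,v))\,\nu(dx)\,dv,\label{upper}\\
P_\rho(z_0\in O',\ \Gamma)&\ge C^{-1}\,\mathbb E\int_V\one_\Gamma\,\mu_m(J)\,dv.\label{lower}
\end{align}
For (\ref{lower}) we restricted $z_0$ to $U'$ and substituted $u=F(z_0,v)$.

By (\ref{removed}) and (\ref{first}), the part $\ell_m-\ell_m^M$ contributes at most $C\Delta_M$ to (\ref{upper}). For the remainder, put $G(v)=\int_U\ell_m^M(F(x,v))\,\nu(dx)$. By (\ref{potential}) and (\ref{second}),
$$
\int_VG^2\,dv\le CC_M\,\mu_m(J).
$$
The Cauchy--Schwarz inequality gives
$$
\mathbb E\int_V\one_\Gamma G\,dv\le\Bigl(\mathbb E\int_V\one_\Gamma\,\mu_m(J)\,dv\Bigr)^{1/2}\Bigl(\mathbb E\int_V\frac{G^2}{\mu_m(J)}\,dv\Bigr)^{1/2}.
$$
Together with (\ref{lower}), this proves
\begin{equation}\label{chart}
P_\nu(z_0\in U,\ v\in V,\ \Gamma)\le C\Delta_M+CC_M^{1/2}P_\rho(z_0\in O',\ \Gamma)^{1/2}.
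\end{equation}

\textbf{Step 4.} Fix $x\in\mathcal K$. By Condition \ref{c3}(a), $(x,v)$ is regular for almost every $v$. So there are finitely many charts $U_i\times V_i$ with $x\in\bigcap U_i$ and $P_x(v\in\bigcup V_i)>1-\eta/2$. By continuity of $L_2$ in $x$ and Fatou's lemma, the same charts serve for all points near $x$. Since $\mathcal K$ is compact, one finite family of charts contains $(z_0,v)$ with $P_\nu$-probability at least $1-\eta/2$, for every $\nu$ on $\mathcal K$. Sum (\ref{chart}) over this family, and then take $M$ large. $\Box$

\textbf{Proof of ii) and iii).} Choose $s$ with $d_*<s<\dim\nu$. By (\ref{dimension}) there is a compact set of positive $\nu$-measure on which $\sup_rr^{-s}\nu(B(x,r))$ is bounded. The normalized restriction $\nu_0$ of $\nu$ to this set satisfies (\ref{frostman}) for some $B_0$.

In case ii) we take the compact set inside $O$. If $Q(\Gamma)=0$, then $P_\rho(z_0\in O,\Gamma)=0$. Lemma \ref{lem_key} gives $Q_{\nu_0}(\Gamma)=0$. So $Q_\nu$ dominates a positive multiple of a probability measure which is absolutely continuous with respect to $Q$.

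In case iii), suppose that $Q_\nu(\Gamma)=0$, and put $\nu_a=\nu_0(\cdot-a)$. Then $Q_{\nu_a}(\Gamma)=0$ for a dense set of $a$. We claim that $a\mapsto Q_{\nu_a}(\Gamma)$ is continuous. For an event $\Gamma'$ depending on finitely many returns, this follows from Scheff\'e's lemma. Choose such events with $Q_\rho(\Gamma\triangle\Gamma')\to0$. Lemma \ref{lem_key} with $O'=\R$ shows that $Q_{\nu_a}(\Gamma\triangle\Gamma')\to0$ uniformly for $a$ in bounded sets, which proves the claim. Hence $Q_{\nu_a}(\Gamma)=0$ for every $a$, and
$$
\int Q_x(\Gamma)\,dx=\int Q_{\nu_a}(\Gamma)\,da=0.
$$
Therefore $Q(\Gamma)=0$. $\Box$

\subsection{Proofs of Theorems \ref{t3} and \ref{t4}}

Both lower bounds on the loss follow from one lemma.

\begin{lemma}\label{lem_net}
Let $\mathcal N_n$ be non-random sets of at most $e^{nc}$ points, where $c<I$. Let $\nu^{(n)}$ be non-random distributions such that $P_{\nu^{(n)}}(J_n\cap\mathcal N_n=\emptyset)$ decays exponentially. Then there is a constant $c_1>0$ with $\liminf n^{-1}R_n(\nu^{(n)})\ge c_1$ a.s.
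\end{lemma}
\textbf{Proof.} Put $m_0=E\log w(\varepsilon_0)$, and fix $\eta>0$ with $c<I-2\eta$. Given $y_0,\ldots,y_{n-1}$, call $x$ typical if
$$
L_n(x)\prod_{t<n}|y_t|\ge e^{n(m_0-\eta)}\quad\mbox{and}\quad J_n(x)\cap\mathcal N_n\ne\emptyset.
$$
Under $P_x$, the product on the left equals $\prod_{t<n}w(\varepsilon_t)$. By (\ref{wmoment}), Chernoff's bound and the hypothesis, there is $c_1>0$ such that for large $n$,
$$
E\Bigl[\bar Z_n^{-1}\int\one\{x\mbox{ not typical}\}L_n(x)\,\nu^{(n)}(dx)\Bigr]=P_{\nu^{(n)}}(z_0\mbox{ not typical})\le e^{-2c_1n}.
$$
So a.s.\ the points which are not typical eventually contribute at most $e^{-c_1n}$ to $Z_n^{\nu^{(n)}}/\bar Z_n$.

It remains to show that under $P$ there are eventually no typical points. By the ergodic theorem, $\bar Z_n\prod_{t<n}|y_t|=e^{n(m_0-I)+o(n)}$. For large $n$, a typical point would therefore give, by Lemma \ref{lem_dist}, a point $x'\in\mathcal N_n$ with $L_n(x')/\bar Z_n\ge e^{n(I-2\eta)}$. Each of these ratios has mean one. So such an $x'$ exists with probability at most $e^{n(c-I+2\eta)}$, which is summable. $\Box$

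\textbf{Proof of Theorem \ref{t3}.} For i), apply Lemma \ref{lem_net} with $\mathcal N_n$ the support of $\nu^{(n)}$.

For ii) we use the truncation argument of \citet{CD18}. Let $x_1,\ldots,x_N$ be the draws and $\nu$ their law. Put $\ell=L_n/Z_n^\nu$ and $M=e^{nc'}$, where $I<c'<c$. Since $\nu$ is equivalent to $\rho$, (\ref{ratio}) and (\ref{height}) give $P_\nu(\ell(z_0)>M)\to0$. Let $|\phi|\le1$, and let the returns have law $Q_\nu$. Bounding the variance on $\{\ell\le M\}$ and the mean on $\{\ell>M\}$, we get
$$
E_\nu\Bigl|\frac1N\sum_{i=1}^N\ell(x_i)\phi(F_n(x_i))-\int\phi\,d\hat\nu_n\Bigr|\le(M/N)^{1/2}+2P_\nu(\ell(z_0)>M)\to0.
$$
As $Q\ll Q_\nu$, the difference also tends to zero in $P$-probability. The choice $\phi=1$ gives $R_n(\nu^{(n)})-R_n(\nu)\to0$ in probability. Indicators of half-lines show that the difference between the distribution functions of $\hat\nu_n^{(n)}$ and $\hat\nu_n$ tends to zero in probability on every finite grid. Since $\nu$ succeeds a.s.\ and $\Pi_n$ is stationary, both claims follow. $\Box$

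\textbf{Proof of Theorem \ref{t4}.} Choose $d$ between the upper box dimension and $d_*$, and $\eta>0$ with $c=d(\lambda+\eta)<I$. For large $n$ the support of $\nu$ has an $e^{-n(\lambda+\eta)}$-net $\mathcal N_n$ with at most $e^{nc}$ points. Lemma \ref{lem_ld} verifies the hypothesis of Lemma \ref{lem_net}. Hence $\liminf n^{-1}R_n(\nu)\ge c_1>0$ a.s.

Now let the innovations be Gaussian. For $0<\zeta\le1/8$ put
$$
p_t^\zeta=\inf\Bigl\{\int p(x,y_t)\,m(dx):\ \dL(m,\Pi_t)<\zeta\Bigr\}.
$$
The function $p(\cdot,y_t)$ is bounded and continuous, so $p_t^\zeta\uparrow\bar p_t$ as $\zeta\downarrow0$. Let $b=1+4\int|x|\,\Pi_0(dx)$. Every $m$ in the infimum for $t=0$ gives mass at least $1/2$ to $[-b,b]$. Therefore
$$
-\log p_0^\zeta\le C+b/2+y_0^2e^b/2.
$$
In both models $|z_0|$ has all exponential moments, and by Jensen's inequality so does $b$. The right-hand side is thus integrable. By dominated convergence, we can fix $\zeta$ with $E\log(\bar p_0/p_0^\zeta)<c_1$. If $\dL(\hat\nu_t,\Pi_t)<\zeta$ for all large $t$, the ergodic theorem gives $\limsup n^{-1}R_n(\nu)<c_1$. This event must therefore have probability zero. $\Box$

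\subsection{Auxiliary results}

\begin{lemma}\label{lem_deconv}
Let $\chi$ be the law of $\log\varepsilon_0^2$. If probability measures $m_n,m_n'$ on $\R$ satisfy $\|m_n*\chi-m_n'*\chi\|_{TV}\to0$, then $\dL(m_n,m_n')\to0$.
\end{lemma}
\textbf{Proof.} Suppose not. After translating each pair, passing to a subsequence, and possibly exchanging the two sequences, we have $m_n(-\infty,0]\ge m_n'(-\infty,\eta]+\eta$ for some $\eta>0$. We may also assume that the sequences converge weakly on $[-\infty,\infty]$. The limits $m$ and $m'$ are then different.

Convolution with $\chi$ is weakly continuous on this space and leaves the masses at $\pm\infty$ unchanged. So these masses agree, and the restrictions of $m$ and $m'$ to $\R$ have the same convolution with $\chi$. The characteristic function $u\mapsto E|\varepsilon_0|^{2iu}$ is analytic in a strip around the real axis, so its real zeros are isolated. The two restrictions therefore have the same Fourier transform, a contradiction. $\Box$

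\begin{lemma}\label{lem_models}
Under Condition \ref{c1}, EGARCH and VGARCH satisfy Conditions \ref{c2} and \ref{c3}. Moreover, there is $\kappa>0$ such that $\sup_{t\ge0}\sup_{x\in\mathcal K}E_xK_t^\kappa<\infty$ for every compact $\mathcal K$.
\end{lemma}
\textbf{Proof.} \emph{Condition \ref{c2}(a).} The process $z_t$ in EGARCH, or $\sigma_t^2$ in VGARCH, is an autoregression with stationary solution $\alpha/(1-\beta)+\sum_{k\ge0}\beta^k\xi_{t-1-k}$. The noise is integrable, and its law is equivalent to Lebesgue measure on $(0,\infty)$. The sum over $k\ge1$ has essential infimum zero. So the stationary law is equivalent to Lebesgue measure on $(\alpha/(1-\beta),\infty)$, and $E|z_0|<\infty$. Given all the noise before time $n-1$, the value at time $n$ from a fixed start and the stationary value are translates of $\xi_{n-1}$, by amounts which differ by $O(\beta^n)$. Continuity of translation in $L^1$ gives convergence in total variation.

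\emph{Condition \ref{c2}(b) and the moment bound.} Smoothness is clear. In both models, $f'(x,y)=0$ is a non-trivial polynomial equation in $e^{x/2}$.

In EGARCH, $a_t=|\beta-\xi_t/2|$ and $\sup_{|u|\le1}|f''(z_t+u,y_t)|\le\xi_t$, and $\xi_t$ has a bounded density. In VGARCH, $H\ge\alpha$ shows that $a_t$ and the same supremum are at most $C(1+\sigma_t^2+\varepsilon_t^2)^2$. Also
$$
a_t=|b_t|\sigma_t^2/\sigma_{t+1}^2=\gamma|\varepsilon_t-e_1||\varepsilon_t-e_2|/\sigma_{t+1}^2,
$$
where $e_1,e_2$ are the distinct real roots of $\gamma e(e-\delta)=\beta\sigma_t^2$. These roots are independent of $\varepsilon_t$. We have $\sup_eE|\varepsilon_0-e|^{-1/2}<\infty$, and the mean of $\sigma_t^2$ is bounded in $t$.

In both models, H\"older's inequality now bounds small moments of $a_t$, $1/a_t$ and $K_t$, uniformly in $t$, under $P$ and uniformly under $P_x$ for $x\in\mathcal K$. The required integrability follows.

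\emph{Condition \ref{c3}(a).} Change variables from $(y_0,y_1)$ to $(\varepsilon_0,\varepsilon_1)$. In VGARCH, also replace $(F_2,F_2')$ by $(e^{F_2},e^{F_2-x}F_2')$. Off the axes these changes are diffeomorphisms. In the notation (\ref{bt}), the map becomes
$$
(\mathrm{const}+\beta\xi_0+\xi_1,\ b_0b_1).
$$
In EGARCH its Jacobian with respect to $(\xi_0,\xi_1)$ is $(b_1-\beta b_0)/2$, which vanishes only on a line. In VGARCH its Jacobian with respect to $(\varepsilon_0,\varepsilon_1)$ is real analytic. When $\varepsilon_0$ is one of the two simple roots of $b_0$, it equals $-2\gamma(\varepsilon_1-\delta)\,b_1\,\partial b_0/\partial\varepsilon_0$. It is thus not identically zero, and its zero set is null.

\emph{Condition \ref{c3}(b).} In EGARCH take
$$
Y_x(u)=\frac{2\beta}{\gamma+\delta}\Bigl(\int_0^1e^{-((1-t)x+tu)/2}dt\Bigr)^{-1}.
$$
In VGARCH put $k=(e^{-x/2}+e^{-u/2})^{-1}$. For $u\ne x$, the equation $f(x,y)=f(u,y)$ reads $y^2-2\delta ky=\beta e^{x+u}/\gamma$. Take
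$$
Y_x(u)=\pm\Bigl(|\delta|k+\sqrt{\delta^2k^2+\beta e^{x+u}/\gamma}\Bigr),
$$
with the sign of $\delta$, or either sign if $\delta=0$. In both models $|Y_x|$ has a positive derivative. $\Box$

\begin{lemma}\label{lem_ld}
In EGARCH and VGARCH with $\lambda>0$, for every $\eta>0$ and compact $\mathcal K$, the probabilities $\sup_{x\in\mathcal K}P_x(r_n\le e^{-n(\lambda+\eta)})$ decay exponentially.
\end{lemma}
\textbf{Proof.} There is a half-line $[x_0,\infty)$ which contains $\mathcal K$ and which the chain cannot leave. Put $X_t=\log(|b_t|+\eta_0)$, where $\eta_0\in(0,1-\beta)$ is so small that $EX_0<\lambda+\eta/4$. For starting points in the half-line, $|X_t|\le C+2\log(1+|\varepsilon_t|)$. We claim that for some $k$,
\begin{equation}\label{block}
\sup_{x\ge x_0}E_x\sum_{t<k}X_t\le k(\lambda+\eta/3).
\end{equation}
In EGARCH the $X_t$ are i.i.d., so this is clear.

In VGARCH, $E_xX_t=E\psi(\beta^te^x+U_t)$. Here $U_t=\sum_{j<t}\beta^j(\alpha+\xi_{t-1-j})$ converges in law to the stationary $\sigma_0^2$. The function $\psi(v)=E\log(|\beta-\gamma\varepsilon_0(\varepsilon_0-\delta)/v|+\eta_0)$ is continuous on $(0,\infty]$, and $\psi(\infty)=\log(\beta+\eta_0)<0$. Hence there is $M$ such that $E_xX_t\le\lambda+\eta/4$ whenever $t\ge M$ and $\beta^te^x\notin[1/M,M]$. The number of remaining indices $t$ is bounded independently of $x$, and so are the corresponding expectations. This proves (\ref{block}).

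From (\ref{block}) and $e^u\le1+u+u^2e^{|u|}$, for small $\kappa>0$ we obtain
$$
\sup_{x\ge x_0}E_x\exp\Bigl(\kappa\sum_{t<k}X_t\Bigr)\le e^{\kappa k(\lambda+\eta/2)}.
$$
For starting points in $\mathcal K$ we have $A_t\le C\prod_{j<t}|b_j|$. So the Markov property gives $E_xA_t^\kappa\le Ce^{\kappa t(\lambda+\eta/2)}$. By Markov's inequality and Lemma \ref{lem_models}, outside an event of exponentially small probability, $A_t\le e^{n(\lambda+2\eta/3)}$ and $K_t\le e^{n\eta/4}$ for all $t<n$. For large $n$ these bounds imply $r_n>e^{-n(\lambda+\eta)}$. $\Box$

\begin{thebibliography}{99}
\bibitem[Blackwell and Dubins(1962)]{BD62} D. Blackwell and L. Dubins. Merging of opinions with increasing information. \emph{Ann. Math. Statist.} 33, 882--886, 1962.
\bibitem[Blasques et al.(2018)]{B18} F. Blasques, P. Gorgi, S. J. Koopman and O. Wintenberger. Feasible invertibility conditions and maximum likelihood estimation for observation-driven models. \emph{Electron. J. Stat.} 12, 1019--1052, 2018.
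\bibitem[Chatterjee and Diaconis(2018)]{CD18} S. Chatterjee and P. Diaconis. The sample size required in importance sampling. \emph{Ann. Appl. Probab.} 28, 1099--1135, 2018.
\bibitem[Durrett(2019)]{D19} R. Durrett. \emph{Probability: Theory and Examples}, 5th ed. Cambridge University Press, 2019.
\bibitem[Engle and Ng(1993)]{EN93} R. F. Engle and V. K. Ng. Measuring and testing the impact of news on volatility. \emph{J. Finance} 48, 1749--1778, 1993.
\bibitem[Falconer(1997)]{F97} K. Falconer. \emph{Techniques in Fractal Geometry}. Wiley, 1997.
\bibitem[Kahane(1985)]{K85} J.-P. Kahane. Sur le chaos multiplicatif. \emph{Ann. Sci. Math. Qu\'ebec} 9, 105--150, 1985.
\bibitem[Lalley(1999)]{La99} S. P. Lalley. Beneath the noise, chaos. \emph{Ann. Statist.} 27, 461--479, 1999.
\bibitem[Ledrappier(1981)]{L81} F. Ledrappier. Some relations between dimension and Lyapounov exponents. \emph{Comm. Math. Phys.} 81, 229--238, 1981.
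\bibitem[Ledrappier and Young(1988)]{LY88} F. Ledrappier and L.-S. Young. Entropy formula for random transformations. \emph{Probab. Theory Related Fields} 80, 217--240, 1988.
\bibitem[Mattila(1984)]{M84} P. Mattila. Hausdorff dimension and capacities of intersections of sets in $n$-space. \emph{Acta Math.} 152, 77--105, 1984.
\bibitem[Nelson(1991)]{N91} D. B. Nelson. Conditional heteroskedasticity in asset returns: a new approach. \emph{Econometrica} 59, 347--370, 1991.
\bibitem[Ruelle(1996)]{R96} D. Ruelle. Positivity of entropy production in nonequilibrium statistical mechanics. \emph{J. Stat. Phys.} 85, 1--23, 1996.
\bibitem[Sorokin(2011)]{S11} A. Sorokin. Non-invertibility in some heteroscedastic models. arXiv:1104.3318, 2011.
\bibitem[Straumann and Mikosch(2006)]{SM06} D. Straumann and T. Mikosch. Quasi-maximum-likelihood estimation in conditionally heteroscedastic time series: a stochastic recurrence equations approach. \emph{Ann. Statist.} 34, 2449--2495, 2006.
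\bibitem[Tong(1990)]{T90} H. Tong. \emph{Non-linear Time Series: A Dynamical System Approach}. Oxford University Press, 1990.
\bibitem[van Handel(2008)]{vH08} R. van Handel. Discrete time nonlinear filters with informative observations are stable. \emph{Electron. Commun. Probab.} 13, 562--575, 2008.
\bibitem[van Handel(2009)]{vH09} R. van Handel. The stability of conditional Markov processes and Markov chains in random environments. \emph{Ann. Probab.} 37, 1876--1925, 2009.
\bibitem[Wintenberger(2013)]{W13} O. Wintenberger. Continuous invertibility and stable QML estimation of the EGARCH(1,1) model. \emph{Scand. J. Stat.} 40, 846--867, 2013.
\end{thebibliography}

\end{document}
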